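# Optimal harnessing of two piece worms with an asymmetric dry friction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much faster the two piece worm of Hyun and Verriest can crawl when identical copies are coupled by rigid, massless, linear levers. Each block has mass $m$, each actuator has force at most $f_u$ and excursion at most $L$, and $\rho\le1$ is the ratio of forward to backward friction. No periodic gait of any such team is faster than $\sqrt{f_uL/(4m\rho)}$. If the team may be arbitrarily large, this bound is approached, constant included, as the actuator force becomes large compared with friction, and also as $\rho\to0$ at fixed force. For $n\ge3$ worms with sufficiently strong actuators, the top speed is determined up to an absolute factor. Levers are necessary for the square root law: a team joined only by rods, in any network, has speed at most logarithmic in $1/\rho$.

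## I. Introduction

A crawling animal advances by holding part of its body against the ground while the rest slides. If its scales grip well, only a small part has to be held. Each muscle is limited in force and in stroke, however, so the benefit depends on how the muscles are connected to that part. A skeleton can gear them, whereas in the usual worm models each actuator only pulls two masses together or pushes them apart.

Chernousko [1], [2] optimized the speed and energy of a two-mass crawler. Hyun and Verriest [3] bounded both the force and the excursion, and optimized over symmetric gaits with one change of sign per half period. Bolotnik and Figurina [4] and Ananievski [5] later solved minimum-time problems for two bodies and for non-reversing systems of masses. Gidoni, Margheri and Rebelo [6] studied the limit cycles of crawlers with prescribed shape. In all these works the connections of the body are fixed. Polet and Labonte [7] optimized gearing for a single muscle contraction. We know of no earlier bound on sustained crawling speed that covers all transmissions.

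Here we keep the blocks, friction and actuators of [3], and optimize both the periodic gait and the linear harness that couples $n$ worms. Let $V_0=\sqrt{f_uL/(2m)}$. A single worm never exceeds $2V_0$, whatever the friction. We prove three results for teams.

- The speed is at most $V_0/\sqrt{2\rho}$. Large teams approach this bound for strong actuators or for small $\rho$.
- For $n\ge3$ and sufficiently strong actuators, the order of the top speed passes through three regimes. For exponentially small $\rho$ it is $nV_0$.
- With rods alone, the speed is at most $V_0\big(\frac34+\ln\frac{1+\rho}{2\rho}\big)$.

The proof of the last result adapts the decomposition of Brézis and Strauss [8]. Its use for singular integrals is due to Ouyang, Spector and Stockdale and was developed by Bañuelos, Hormozi and Volberg; see [9] and its references. The upper bound in the second result uses the maximal function duality of Fefferman and Stein [10].

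We first define the model. Second, we state three optimization problems and their answers. Third, we prove the answers in turn. Lastly, we evaluate the bounds numerically.

## II. Modeling

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $x_i,\ \phi_i$ | Displacement of block $i$ and friction force on it, $1\le i\le 2n$ |
| $d_j,\ f_j$ | Elongation and actuator force of worm $j$, $1\le j\le n$ |
| $f_{fw},\ f_{bw}$ | Forward and backward friction, $0<f_{fw}\le f_{bw}$ |
| $\rho,\ \eta,\ p$ | $f_{fw}/f_{bw}$, $\ f_u/f_{bw}\ge1$, and $\rho/(1+\rho)$ |
| $\langle\cdot\rangle$ | Average over one period |
| $\lvert\cdot\rvert,\ \Vert\cdot\Vert_1,\ \Vert\cdot\Vert_\infty$ | Euclidean, sum and maximum norms of a vector |
| $\mathbf 1$ | The vector $(1,\dots,1)$ |

### A. Configuration space

The worms lie on parallel tracks. Worm $j$ has tail $x_{2j-1}$ and head $x_{2j}$, and we write $d_j=x_{2j}-x_{2j-1}=(Bx)_j$.

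A *harness* is a linear subspace $H\subset\mathbb R^{2n}$ that contains $\mathbf 1$ and to which $x(t)$ is confined. Each relation defining $H$ equates two weighted means of displacements, as a set of ideal levers or pulleys does. The harness has no mass, does no work and does not touch the ground. If $P$ is the orthogonal projection onto $H$, the dynamics are

$$x(t)\in H,\qquad P\,(m\ddot x-B^{T}f-\phi)=0. \tag{1}$$

A *rod harness* is one defined only by relations $x_i=x_k$. Rods can assemble the worms into a chain, a tree, a lattice or any other network.

### B. Friction model

We take $\phi_i=-f_{fw}$ if $\dot x_i>0$, $\phi_i=f_{bw}$ if $\dot x_i<0$, and $\phi_i\in[-f_{fw},f_{bw}]$ if $\dot x_i=0$. Blocks may therefore stick.

### C. Periodic motion and physical constraints

A *gait* of speed $V$ is a solution of (1) with Lipschitz velocity and $x(t+T)=x(t)+VT\mathbf 1$. The forces $f,\phi$ are measurable and $T$-periodic, and

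$$|f_j|\le f_u,\qquad \max_t d_j-\min_t d_j\le L\qquad\text{for all } j.$$

The period is free. We impose no symmetry, no limit on switching and no lower bound on $|f_j|$. The gaits of [3] are included when $n=1$.

In the proofs we use units in which $m=1$, $f_u=1$ and $L=2$. Then $V_0=1$, and the friction forces are $b=1/\eta$ backward and $a=\rho b$ forward. Note that $p=a/(a+b)\le\frac12$.

## III. Optimization

### A. Performance index

Let $S(n,\rho,\eta)$ be the supremum of $V/V_0$ over all harnesses of $n$ worms and all their gaits. Let $S^*(\rho,\eta)=\sup_nS(n,\rho,\eta)$.

### B. Optimal control problems

We look for the top speed (1) with any number of worms, (2) with a given number of worms, and (3) with rods only.

**Theorem 1.** *For all $\rho\in(0,1]$ and $\eta\ge1$,*
$$S^*(\rho,\eta)\le(2\rho)^{-1/2}.$$
*Moreover, $\sqrt{2\rho}\,S^*(\rho,\eta)\to1$ as $\eta\to\infty$ with $\rho$ fixed, and as $\rho\to0$ with $\eta$ fixed.*

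**Theorem 2.** *Let*
$$\Lambda=\min\Big\{\frac1p,\ \ n\Big(1+\ln^+\frac1{np}\Big),\ \ n^2\Big\}.$$
*Then $S(n,\rho,\eta)\le\sqrt{8\Lambda}$ for all $n,\rho,\eta$. There is an absolute constant $c>0$ such that $S(n,\rho,\eta)\ge c\sqrt\Lambda$ whenever $n\ge3$ and $\eta\ge\eta_0(n,\rho)$.*

**Theorem 3.** *For all $n,\rho,\eta$, every gait of every rod harness satisfies*
$$\frac V{V_0}\le\frac34+\ln\frac{1+\rho}{2\rho}.$$

### C. Solution to the first problem

The solution has five steps.

1. STEP 1: Bound the speed by a linear transform of the friction force.
2. STEP 2: Deduce the upper bound.
3. STEP 3: Turn frictionless oscillations into gaits.
4. STEP 4: Construct an oscillation that matches the upper bound.
5. STEP 5: Take the two limits.

#### 1) STEP 1

Fix a gait. We may assume $V\ge0$ in all upper bounds. Define the *grip* of block $i$ by
$$\chi_i=\frac{\phi_i+a}{a+b}\in[0,1].$$
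The friction law gives $\chi_i\dot x_i\le0$. We call $\frac1{2n}\sum_i\langle\chi_i\rangle$ the *density* of $\chi$. Multiplying (1) by $\mathbf 1$ and averaging gives $\sum_i\langle\phi_i\rangle=0$, so the grip has density $p$.

Let $D$ be the restriction of $B$ to $H$. Put $A=D^TD$, which acts on $H$, and $\mathcal L=A-\frac{d^2}{dt^2}$. For any bounded $T$-periodic $\chi$ with values in $\mathbb R^{2n}$, Fourier series give a unique periodic $H$-valued $w$ with
$$\mathcal Lw=P(\chi-\langle\chi\rangle),\qquad\langle w\rangle=0.$$
Define the linear operator $\mathcal T\chi=2D\dot w$.

**Lemma 1.** *The grip of a gait satisfies*
$$2np\,V\le\langle\|\mathcal T\chi\|_1\rangle. \tag{2}$$

*Proof.* The function $y=x-Vt\mathbf 1$ is periodic and lies in $H$. By the excursion constraint, $Dy$ differs by a constant from a function $e$ with $\|e\|_\infty\le1$. Since $\chi\cdot\dot x\le0$, we have $\langle\chi\cdot\dot y\rangle\le-2npV$.

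Both $\dot y$ and $\dot w$ lie in $H$ and have zero mean. In averaged products with them, $\chi$ may thus be replaced by $\mathcal Lw$. Integration by parts and (1) give
$$\langle\chi\cdot\dot y\rangle=-\langle D\dot w\cdot Dy\rangle+\langle\dot w\cdot\ddot y\rangle=\langle D\dot w\cdot(f-e)\rangle+\langle\dot w\cdot\phi\rangle.$$
The friction term vanishes:
$$\langle\dot w\cdot\phi\rangle=(a+b)\langle\dot w\cdot\mathcal Lw\rangle=\frac{a+b}2\Big\langle\frac d{dt}\big(|Dw|^2-|\dot w|^2\big)\Big\rangle=0.$$
Since $\|f-e\|_\infty\le2$, (2) follows. ∎

#### 2) STEP 2

Integration by parts gives
$$\langle|Aw-\ddot w|^2\rangle-\langle|Aw+\ddot w|^2\rangle=4\langle|D\dot w|^2\rangle.$$
Hence $\langle|\mathcal T\chi|^2\rangle\le\langle|\chi-\langle\chi\rangle|^2\rangle$. If $\chi$ has entries in $[0,\lambda]$ and density $p$, it follows that
$$\langle|\mathcal T\chi|^2\rangle\le\langle|\chi-p\mathbf 1|^2\rangle\le2n(\lambda p-p^2). \tag{3}$$
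Take $\lambda=1$. By (2) and the Cauchy–Schwarz inequality, $2npV\le\sqrt n\sqrt{2np(1-p)}$. That is,
$$V^2\le\frac{1-p}{2p}=\frac1{2\rho}. \tag{4}$$

#### 3) STEP 3

A *pattern* of size $\nu$ consists of a subspace $Z\subset\mathbb R^\nu$ orthogonal to $\mathbf 1$, an injective linear map $G:Z\to\mathbb R^\nu$, and periodic functions $z(t)\in Z$ and $f^0(t)\in\mathbb R^\nu$. We require that $\dot z$ be Lipschitz and that
$$2\ddot z=G^Tf^0,\qquad\|Gz\|_\infty\le1,\qquad\|f^0\|_\infty\le1. \tag{5}$$
Here $G^T:\mathbb R^\nu\to Z$ is the adjoint. The pattern has *type* $(v,\theta)$, with $v>0$, if $\dot z_j(t)\le-v$ on at least a fraction $\theta$ of the pairs $(j,t)$.

In the next lemma $G$ serves as a gearbox, through which $K\nu$ actuators drive $\nu$ of the worms as feet.

**Lemma 2.** *Fix a pattern of size $\nu$ and type $(v,\theta)$, and let $0<\delta\le\frac14$. There is $\kappa>0$, depending only on the pattern and $\delta$, with the following property. If an integer $K\ge1$ satisfies $p<\theta/K$ and $b\le\kappa\sqrt K$, then some harness of $K\nu$ worms has a gait with*
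$$V\ge(1-3\delta)\,v\sqrt K.$$

*Proof.* Let $\tau$ be the period of the pattern. Choose $\varepsilon>0$ so that, almost everywhere,
$$\tfrac\varepsilon2\|G\dot z\|_\infty<\delta v,\qquad\varepsilon^2\|G\ddot z\|_\infty\le\delta.$$
Label the worms $(l,j)$, where $l\le K$ is the group and $j\le\nu$. Mark heads by $+$ and tails by $-$. Let $H$ consist of the vectors
$$x^\pm_{lj}=X+1_{\{l=1\}}\sqrt K\,\zeta_j\pm\tfrac\varepsilon2(G\zeta)_j,\qquad X\in\mathbb R,\ \zeta\in Z.$$
Since $Z\perp\mathbf 1$, we have
$$|x|^2=2K\nu X^2+2K|\zeta|^2+\tfrac12K\varepsilon^2|G\zeta|^2.$$
Apply the same force $f_j$ to worm $(l,j)$ in every group, and put $u=\dot X$. Then (1) is equivalent to
$$2K\nu\,\dot u=\sum_{l,j,\pm}\phi^\pm_{lj}, \tag{6}$$
$$2\ddot\zeta+\tfrac{\varepsilon^2}2G^TG\ddot\zeta=\varepsilon G^Tf+\frac{\Phi}{K}. \tag{7}$$
With $P_Z$ the orthogonal projection onto $Z$, the friction term is
$$\Phi=\sqrt K\,P_Z(\phi_1^++\phi_1^-)+\tfrac\varepsilon2G^T\sum_l(\phi_l^+-\phi_l^-).$$
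We prescribe $\zeta(t)=(1-\delta)\varepsilon^{-1}z(\varepsilon t)$. The elongations $\varepsilon(G\zeta)_j$ then lie in $[-1,1]$.

*Periodic solution.* With the shape prescribed, (6) is a scalar differential inclusion for $u$, as in [6]. Its right side is bounded and upper semicontinuous, with closed intervals as values, so solutions exist for all forward time [11, §7]. The right side is nonincreasing in $u$, so two solutions never move apart. It is negative for large $u$ and positive for large $-u$.

The period map is therefore a continuous map of a compact interval into itself. A fixed point gives a solution of period $\tau/\varepsilon$. We obtain measurable periodic forces $\phi$ by sharing the static friction equally among the blocks at rest.

*Speed.* Suppose that $u\le(1-2\delta)v\sqrt K$ at all times. Then both blocks of worm $(1,j)$ slide backward whenever $\dot z_j(\varepsilon t)\le-v$. The grip has density at least $\theta/K>p$, which contradicts the average of (6). Hence $\max u>(1-2\delta)v\sqrt K$.

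Also $|\dot u|\le b\le\kappa\sqrt K$. If $\kappa\le\delta v\varepsilon/\tau$, we conclude that $u\ge(1-3\delta)v\sqrt K$ at all times.

*Force.* This bound on $u$ shows that all blocks with $l\ge2$ always slide forward. Thus $\phi_l^+=\phi_l^-$ for $l\ge2$, and $|\Phi|\le C\sqrt K\,b\le C\kappa K$, with $C$ independent of $K$. By (5), equation (7) is solved by
$$f(t)=(1-\delta)\Big(f^0+\tfrac{\varepsilon^2}2G\ddot z\Big)(\varepsilon t)-\frac{G(G^TG)^{-1}\Phi(t)}{\varepsilon K}.$$
Therefore $\|f\|_\infty\le1-\delta/2+C'\kappa/\varepsilon$, with $C'$ independent of $K$. This is at most $1$ for small $\kappa$. ∎

#### 4) STEP 4

Near equality in (4) suggests that the velocities should take only two values, while every actuator rests at an end of its stroke under full force. We build two such signals with the same inner products and let the gearbox map one to the other.

**Lemma 3.** *For each rational $q\in(0,1)$ and each integer $R\ge2$, there is a pattern with*
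$$v=\sqrt{\frac{1-q}{2q}},\qquad\theta=q\Big(1-\frac1R\Big).$$

*Proof.* Choose an even $k$ such that $qk$ is an integer. For subsets $I,J\subset\mathbb Z/k\mathbb Z$ of sizes $qk$ and $k/2$, put
$$\alpha_I(i)=\frac{q-1_I(i)}{\sqrt{q(1-q)}},\qquad\beta_J(i)=1-2\cdot1_J(i).$$
Each of these functions sums to zero over $i$ and has mean square $1$. By symmetry, the average of $\alpha_I(i)\alpha_I(i')$ over $I$ is $1$ if $i=i'$ and $-1/(k-1)$ otherwise. The same holds for $\beta_J$.

Index the coordinates of $\mathbb R^\nu$ by all triples $(I,J,s)$ with $0\le s<R$. For $l\in\mathbb Z$ define
$$(U_l)_{IJs}=\alpha_I\big(\lfloor(l+s)/R\rfloor\big),\qquad(E_l)_{IJs}=\beta_J\big(\lfloor(l+s)/R\rfloor\big).$$
Both sequences have period $kR$. Each $U_l$ is orthogonal to $\mathbf 1$, and the $U_l$ sum to zero over a period. Moreover,
$$U_l\cdot U_{l'}=E_l\cdot E_{l'}=U_{l+1}\cdot U_{l'+1}.$$
The second equality holds because the summand, after averaging over $I$ and $J$, is $R$-periodic in $s$.

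Let $Z$ be the span of the $U_l$. These identities give a linear isometry $Q:Z\to\mathbb R^\nu$ with $QU_l=E_l$, and an orthogonal map $\Sigma$ of $Z$ with $\Sigma U_l=U_{l+1}$. Since $\sum_{l=0}^{kR-1}\Sigma^l=0$, the map $\Sigma$ fixes no nonzero vector. Hence
$$G=\sqrt2\,Q(\Sigma^{-1}-\mathrm{Id})$$
is injective.

On $[l,l+1]$ set $f^0=E_l$ and
$$\dot z(t)=2^{-1/2}\big((l+1-t)U_l+(t-l)U_{l+1}\big).$$
Let $z$ be the periodic primitive with zero mean. Then
$$G^Tf^0=\sqrt2\,(U_{l+1}-U_l)=2\ddot z.$$
We also have $\Sigma^{-1}z(t)=z(t-1)$, so
$$Gz(t)=-\int_{t-1}^t\sqrt2\,Q\dot z(t')\,dt'.$$
The integrand is a convex combination of the sign vectors $E_l$. Thus $\|Gz\|_\infty\le1$, and (5) holds.

Finally, $\lfloor(l+s)/R\rfloor=\lfloor(l+1+s)/R\rfloor$ for all but one value of $s$. This common index belongs to a fraction $q$ of the sets $I$. The corresponding coordinates of $\dot z$ equal $-v$ throughout $[l,l+1]$. ∎

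#### 5) STEP 5

First fix $\rho$. Take a rational $q\in(p,1)$, and take $R$ so large that $\theta>p$. Lemma 2 with $K=1$ applies for all large $\eta$, and gives
$$\liminf_{\eta\to\infty}S^*\ge(1-3\delta)\sqrt{\frac{1-q}{2q}}.$$
Letting $q\downarrow p$ and $\delta\to0$ gives the first limit.

Next fix $\eta,q,R,\delta$ and let $\rho\to0$. Let $K$ be the largest integer below $\theta/p$. Then $K\sim\theta/\rho\to\infty$, so eventually $b\le\kappa\sqrt K$. Lemma 2 gives
$$\liminf_{\rho\to0}\sqrt{2\rho}\,S^*\ge(1-3\delta)\sqrt{(1-q)(1-1/R)}.$$
Let $q,\delta\to0$ and $R\to\infty$. Together with (4), this proves Theorem 1. ∎

### D. Solution to the second problem

#### 1) Upper bound

Write the singular value decomposition of $D$ as $D\xi_r=\omega_r\xi'_r$, with $\omega_r>0$ and orthonormal systems $(\xi_r)$ and $(\xi'_r)$. There are at most $n$ indices $r$.

Let $k_r(t)=\frac{\omega_r}2e^{-\omega_r|t|}$, which is an even probability density. Let $\tilde k_r(t)=-2\,\mathrm{sgn}(t)\,k_r(t)$. Solving for $w$ in each mode gives
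$$\mathcal T\chi=\sum_r\big(\tilde k_r*(\chi\cdot\xi_r)\big)\,\xi'_r.$$

First let $\chi$ be any periodic function with entries in $\{0,1\}$ and density $q$. The set $E=\{t:\chi(t)\ne0\}$ satisfies $\langle1_E\rangle\le2nq$. Let $h$ be the vector of signs of $\mathcal T\chi$ and put $h_r=h\cdot\xi'_r$, so that $\sum_rh_r^2\le n$. Put $\Psi=\max_r k_r*1_E$.

We move the convolution onto $h_r$ and apply the Cauchy–Schwarz inequality. Since $(\tilde k_r*h_r)^2\le4k_r*h_r^2$, we obtain
$$\begin{aligned}\langle\|\mathcal T\chi\|_1\rangle^2&\le2nq\sum_r\big\langle1_E\,(\tilde k_r*h_r)^2\big\rangle\\&\le8nq\sum_r\big\langle h_r^2\;k_r*1_E\big\rangle\le8n^2q\,\langle\Psi\rangle.\end{aligned}$$

We estimate $\langle\Psi\rangle$ in two ways. Replacing the maximum by a sum gives $\langle\Psi\rangle\le2n^2q$. Also, $\Psi$ is bounded by $1$ and by the centered Hardy–Littlewood maximal function of $1_E$. The periodic maximal inequality says that the latter exceeds $\lambda$ on at most a fraction $2\langle1_E\rangle/\lambda$ of the period. Therefore
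$$\langle\Psi\rangle\le\Theta(q):=\min\Big\{2n^2q,\ \int_0^1\min\Big(1,\frac{4nq}\lambda\Big)d\lambda\Big\}.$$

The function $\Theta$ is concave, and so is the geometric mean $\sqrt{q\,\Theta(q)}$. The grip of a gait is the average over $\lambda\in(0,1)$ of the functions $1_{\{\chi_i>\lambda\}}$, whose densities average to $p$. The triangle inequality, Jensen's inequality and (2) give $(2npV)^2\le8n^2p\,\Theta(p)$. Hence
$$V^2\le\min\Big\{4n^2,\ 8n\Big(1+\ln^+\frac1{4np}\Big)\Big\}.$$
With (4), this proves $V^2\le8\Lambda$. For $n=1$ it also gives the bound $2V_0$ stated in the introduction.

#### 2) Lower bound

By Lemma 2 with $K=1$ and $\delta=\frac14$, it suffices to find a pattern of size $n$ with $\theta>p$ and $v^2$ at least a constant times $\Lambda$. We use $s$ worms as feet and drive them on $k$ time scales at once, where $1\le s,k\le n/2$.

Let $n'$ be the power of two in $(n/2,n]$. Take $k$ orthogonal sign vectors $h_0,\dots,h_{k-1}$ of length $n'$, which are rows of a Hadamard matrix, and pad them with zeros to length $n$.

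Let $\xi\perp\mathbf 1$ be the unit vector that equals $\sqrt{(n-s)/(ns)}\ge(2s)^{-1/2}$ on the first $s$ coordinates and is constant on the others. Since $k\le n-1$, there are orthonormal vectors $\xi_0,\dots,\xi_{k-1}\perp\mathbf 1$ whose sum is $\sqrt k\,\xi$. Let $Z$ be their span, and set
$$G\xi_l=\frac{2^l}{\sqrt{n'}}\,h_l,\qquad\text{so that}\qquad G^Th_l=2^l\sqrt{n'}\,\xi_l.$$

Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(t)=-t$ for $|t|\le\frac12$. Both $\psi$ and $\psi''$ are $O(|t|)$. Consequently $\sum_{l\ge0}|\psi(2^lt)|$ and $\sum_{l\ge0}|\psi''(2^lt)|$ are bounded by an absolute constant, which we write as $1/(2c_0)$. On $[-1,1]$ put
$$z=c_0\sqrt{n'}\sum_{l<k}2^{-l}\psi(2^lt)\,\xi_l,\qquad f^0=2c_0\sum_{l<k}\psi''(2^lt)\,h_l,$$
and extend both with period $2$. Then $Gz=c_0\sum_l\psi(2^lt)h_l$, and (5) holds. For $|t|\le2^{-k}$ we have $\dot z=-c_0\sqrt{n'k}\,\xi$. The pattern therefore has type
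$$v=\frac{c_0}2\sqrt{\frac{nk}s},\qquad\theta=\frac{2^{-k}s}n.$$

*CASE 1: $np<\frac12$.* Take $s=1$, and let $k$ be the largest integer with $k\le n/2$ and $2^k<1/(np)$. Then $k\ge1$ and $\theta>p$. Either $k=\lfloor n/2\rfloor\ge n/3$, or $2^{k+1}\ge1/(np)$ and hence $3k\ge1+\ln\frac1{np}$. In both cases $nk\ge\Lambda/3$.

*CASE 2: $np\ge\frac12$ and $p\le\frac18$.* Take $k=1$ and $s=\lfloor2np\rfloor+1\le4np\le n/2$. Then $\theta>p$ and $nk/s\ge1/(4p)\ge\Lambda/4$.

*CASE 3: $p>\frac18$.* Here $\Lambda<8$, and a travelling wave suffices. Let $Z=\mathbf 1^\perp$, let $G$ be the inclusion, and put
$$z_j(t)=Y(t+2\pi j/n),\qquad Y(t)=\tfrac14\sin t+\tfrac1{16}\sin2t,\qquad f^0=2\ddot z.$$
Since $n\ge3$, we have $z\in Z$, and (5) holds. Moreover $\dot Y=\frac14(\cos^2t+\cos t-\frac12)\le-\frac3{64}$ whenever $\cos t\le\frac14$. This gives $v=\frac3{64}$ and $\theta>\frac12\ge p$.

Theorem 2 follows. ∎

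### E. Solution to the third problem

The rods divide the blocks into classes. The space $H$ consists of the vectors that are constant on each class, and $P$ averages over classes. We may assume that the actuators connect all classes, since otherwise each component is itself a team with speed $V$. Then $\ker D=\mathbb R\mathbf 1$.

For $\sigma\in H$, the entry $(A\sigma)_i$ is $\sigma_i$ minus an average of entries of $\sigma$. Hence
$$\sigma\ge0\ \text{ and }\ \sigma_i=0\quad\Longrightarrow\quad(A\sigma)_i\le0. \tag{8}$$
General levers need not have this property.

#### 1) Spreading the grip

The next lemma is a periodic version of the decomposition in [8], [9]. We include a proof.

**Lemma 4.** *Let $\chi$ be the grip of a gait of a connected rod harness, and let $\lambda>p$. There is a periodic $H$-valued $\sigma\ge0$ with Lipschitz derivative such that $\mu=P\chi-\mathcal L\sigma$ has entries in $[0,\lambda]$, and $\mu_i=\lambda$ almost everywhere on $\{\sigma_i>0\}$.*

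*Proof.* Over nonnegative periodic $H$-valued functions of class $W^{1,2}$, minimize
$$\tfrac12\langle|\dot\sigma|^2+|D\sigma|^2\rangle+\langle(\lambda\mathbf 1-P\chi)\cdot\sigma\rangle.$$
By the Poincaré inequality, the quadratic part controls $\sigma$ up to its mean $\bar\sigma\ge0$ over blocks and time. That mean contributes $2n(\lambda-p)\bar\sigma$. The functional is thus convex and coercive, and a minimizer exists.

Put $\gamma=A\sigma+\lambda\mathbf 1-P\chi$, and let $\psi\ge0$ be smooth and periodic. Varying $\sigma$ on the class of $i$ in the direction $\psi$ gives $\ddot\sigma_i\le\gamma_i$ in distributions.

The direction $-\psi\vartheta$ with $\vartheta=\min(\sigma_i/\varepsilon,1)$ is also admissible. Since $\dot\sigma_i\dot\vartheta\ge0$, it gives
$$\langle\dot\sigma_i\dot\psi\,\vartheta\rangle+\langle\gamma_i\psi\,\vartheta\rangle\le0.$$
Let $\varepsilon\to0$, and use that $\dot\sigma_i=0$ almost everywhere on $\{\sigma_i=0\}$. Together with the first variation, this yields
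$$\gamma_i1_{\{\sigma_i>0\}}\le\ddot\sigma_i\le\gamma_i.$$
So $\ddot\sigma$ is bounded, and $\mu_i=\lambda-\gamma_i+\ddot\sigma_i\le\lambda$, with equality where $\sigma_i>0$. Where $\sigma_i=0$ we have $\ddot\sigma_i\ge0$, and (8) gives $\mu_i\ge(P\chi)_i\ge0$. ∎

#### 2) The logarithmic bound

Put $g=\mathcal T\chi$ and
$$M(\lambda)=\frac1{2n}\sum_j\big\langle\min(g_j^2,\lambda^2)\big\rangle.$$
For $\lambda>p$, take $\sigma$ and $\mu$ from Lemma 4. Since $\langle\mathbf 1\cdot\mathcal L\sigma\rangle=0$, the function $\mu$ has density $p$. On average, at most $2np/\lambda$ blocks therefore have $\sigma_i>0$. The average number of worms containing such a block is no larger.

We have $g=\mathcal T\mu+2D\dot\sigma$. If $\sigma$ vanishes at both blocks of worm $j$ at some time, then so does $\dot\sigma$, and $g_j=(\mathcal T\mu)_j$ at that time. Applying (3) to $\mu$ gives
$$M(\lambda)\le\lambda^2\cdot\frac p\lambda+(\lambda p-p^2)=2\lambda p-p^2\qquad(\lambda>p).$$
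For every $\lambda$ we also have $M(\lambda)\le\lambda^2/2$ and, by (3) applied to $\chi$, $M(\lambda)\le p(1-p)$.

Now use the identity $|g_j|=\frac12\int_0^\infty\min(g_j^2,\lambda^2)\lambda^{-2}d\lambda$ in (2):
$$\begin{aligned}pV&\le\frac12\left[\int_0^p\frac{d\lambda}2+\int_p^{1/2}\frac{2\lambda p-p^2}{\lambda^2}\,d\lambda+\int_{1/2}^\infty\frac{p(1-p)}{\lambda^2}\,d\lambda\right]\\&=p\Big(\frac34+\ln\frac1{2p}\Big).\end{aligned}$$
Since $1/(2p)=(1+\rho)/(2\rho)$, this proves Theorem 3. ∎

## IV. Numerical example

The table evaluates Theorems 1 and 3 in units of $V_0$. The first row is the exact supremum over team sizes, harnesses and $\eta$. The second is an upper bound for rods, which improves on the first row only when $\rho$ is small.

| $\rho$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|
| Levers | 2.24 | 7.07 | 22.36 | 70.71 |
| Rods, at most | 2.46 | 4.68 | 6.97 | 9.27 |

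The simulation in [3] uses $m=1$, $f_u=5$, $L=32.261$ and $\rho=0.1$, so that $V_0\approx8.98$. No linear harness of any number of these worms has a gait faster than $20.1$.

## V. Conclusion

Earlier work optimized the force for a given body. We have also optimized the linear transmission between identical worms. The resulting speed limit is $\sqrt{f_uL/(4m\rho)}$, and large teams approach it for strong actuators or small $\rho$. In the latter limit, levers improve on every network of rods by a factor of order at least $\rho^{-1/2}/\ln(1/\rho)$, with the same blocks and the same actuators.

## VI. Discussion

Most of the harness in Lemma 2 consists of rods. Groups $2,\dots,K$ move identically, and the remaining relations involve only the $4\nu$ blocks of the first two groups. For a fixed accuracy in Theorem 1, the number of relations that need levers therefore stays bounded as $\rho\to0$, although their ratios grow.

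The constructions use large teams and assume a rigid, massless and lossless harness. We do not claim that the supremum is attained. The constant in Theorem 2 is not optimized, and Theorem 3 is only an upper bound. The exact value of $S^*$ when both $\rho$ and $\eta$ are fixed is not determined here.
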